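\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,parskip,hyperref}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{im}

\title{A Sharp Rank Condition for the Orthogonal Decomposition of Tensor Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which ranks $r_1,\dots,r_L$ a generic train of symmetric orthogonally decomposable tensors on $\RR^n$ can be recovered from the tensor it generates. Halaseh, Muller, and Robeva gave an algorithm for ranks that first decrease and then increase. We show that it is enough to have $r_j\le r_{j-1}r_{j+1}$ and to avoid the pattern $(1,r,r,1)$ with $r\ge2$. This condition is also necessary when $n\ge\frac32\max_j r_j+1$. In smaller dimensions further trains become identifiable, and we determine exactly which ones when all ranks are at least $9$. Our algorithm reads at most $Ln^3$ entries of the tensor. It runs in polynomial time if the strict local maxima of the ranks stay a constant factor below the product bound. Finally, we decompose non-orthogonal symmetric trains of any length, without whitening, under a rank condition that is sharp to leading order.
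\end{abstract}

{\small Keywords: Tensor trains, Orthogonally decomposable tensors, Identifiability, Segre varieties

MSC2020 Subject Classification: 15A69, 15A29, 14N07}

\section{Introduction}

A symmetric tensor is orthogonally decomposable if it is a linear combination of powers of orthonormal vectors. These vectors can be computed efficiently \cite{AGHKT,Kolda}, but the class is small. Halaseh, Muller, and Robeva \cite{HMR} enlarged it by contracting $L$ such tensors of order three, called carriages, along a path. Their main theorem \cite[Section 4]{HMR} recovers a generic train whose ranks satisfy the Decreasing Ranks Condition (DRC): $r_1\ge\dots\ge r_j\le\dots\le r_L$ for some $j$. Their method computes each carriage from one neighbour of at least the same rank, so the ranks $(2,3,2)$ are already out of its reach.

In this paper we use both neighbours at once, and find that the threshold is the \emph{product} of their ranks. For an interior carriage write $(a,r,b)=(r_{j-1},r_j,r_{j+1})$, and call it a peak if $r>\max(a,b)$. We prove the following for generic trains on $\RR^n$.
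\begin{itemize}
\item An orthogonal train can be recovered if $r\le ab$ at every peak and no four consecutive ranks are $(1,r,r,1)$ with $r\ge2$ (Theorem~\ref{thm:main}). This includes every case of the DRC, as well as ranks such as $(3,9,3,9,3)$. The cost is $Ln^{O(1/\varepsilon)}$ if $r\le(1-\varepsilon)ab$ at every peak.
\item This condition is necessary and sufficient for identifiability when $n\ge\frac32\max_jr_j+1$. If all ranks are at least $9$ and $n$ is arbitrary, the exact condition is that every peak satisfies $r\le ab$ or $n\le ab+a+b$ (Corollary~\ref{cor:iff}).
\item If the vectors of each carriage are only linearly independent, the train can be recovered when all ranks are at least $2$ and $r\le(a-1)(b-1)$ at every peak. It cannot be recovered if some peak has $r>ab$ (Theorem~\ref{thm:nonorth}). In \cite{HMR} such trains are decomposed for $L=2$ by whitening, and longer trains are left open.
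\end{itemize}

The closest work to ours is \cite{HMR}, from which we take the ideas of symmetrization and kernel completion. Semnani and Robeva \cite{SR} later studied equations for the set of orthogonal trains, and Zniyed et al.\ \cite{ZBAF} computed CP decompositions through the cores of a tensor train. We know of no earlier recovery theorem for the model of \cite{HMR} beyond the DRC.

A peak gives rise to an $a\times r\times b$ tensor of rank $r$, whose complex CP decomposition is generically unique only up to $r=(a-1)(b-1)$; see \cite{CO,DDgeneric}. We use this known bound for non-orthogonal trains. An orthonormal factor is known to relax the conditions for uniqueness \cite{SDCID}, but that alone does not reach $r=ab$ (Example~\ref{ex:242}). Our main new step is to border the slices of this tensor by one row and one column, which symmetry and orthogonality together make possible. The bound $(a-1)(b-1)$ then turns into $ab-1$, and a separate argument gives $r=ab$.

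Section~\ref{sec:back} fixes notation. Section~\ref{sec:main} contains the algorithm, Section~\ref{sec:beyond} treats ranks that violate our condition, and Section~\ref{sec:nonorth} treats non-orthogonal trains. Section~\ref{sec:rankone} solves an auxiliary matrix problem, and Section~\ref{sec:concl} lists what remains open.

\section{Background}\label{sec:back}

This section collects the definitions and the two decomposition tools that we need.

\subsection{Tensors}

Let $[n]=\{1,\dots,n\}$. We identify tensors with multilinear forms by the standard inner product. The \textbf{span of a mode} of a tensor is the space spanned by its contractions with vectors in all the other modes. For a symmetric $3$-tensor $\X$, contraction with one vector gives a symmetric matrix $\X(\m u)$, and contraction with two gives a vector $\X(\m u,\m w)=\X(\m u)\m w=\X(\m w)\m u$.

\begin{lemma}[Jennrich and Harshman; see \cite{LRA}]\label{lem:jennrich}
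Consider $\sum_{k=1}^r\m a_k\otimes\m b_k\otimes\m c_k$, where the $\m a_k$ are linearly independent, the $\m b_k$ are linearly independent, and the $\m c_k$ are non-zero and pairwise non-proportional. Up to order, this is the only way to write the tensor as a sum of at most $r$ rank-one terms. The terms can be computed in polynomial time by an eigendecomposition.
\end{lemma}

Running times count exact arithmetic operations, with an eigendecomposition charged a polynomial in the size of the matrix. Random choices succeed with probability $1$.

\subsection{Carriages and Tensor Trains}

A \textbf{carriage} of rank $r\ge1$ is a tensor $\X=\sum_{k=1}^r\lambda_k\m y_k^{\otimes3}$ with linearly independent unit \textbf{vectors} $\m y_k\in\RR^n$ and non-zero real \textbf{coefficients} $\lambda_k$. By Lemma~\ref{lem:jennrich}, these are determined by $\X$ up to permutation and the sign changes $(\lambda_k,\m y_k)\mapsto(-\lambda_k,-\m y_k)$. Hence the set of \textbf{nodes} $\m z_k=\lambda_k\m y_k$ is determined by $\X$, and conversely $\X=\sum_k\m z_k^{\otimes3}/\|\m z_k\|^2$. The carriage is \textbf{orthogonal} if its vectors are orthonormal.

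A \textbf{train} is a sequence of carriages $\X_j=\sum_{k=1}^{r_j}\lambda^j_k(\m x^j_k)^{\otimes3}$, $j\in[L]$. It is orthogonal if all its carriages are. It \textbf{generates} the tensor with modes $0,\dots,L+1$ given by
\begin{equation}\label{eq:train}
\T(\m v_0,\dots,\m v_{L+1})=\m v_0^\top\X_1(\m v_1)\X_2(\m v_2)\cdots\X_L(\m v_L)\,\m v_{L+1}.
\end{equation}
Expanding the product gives the form used in \cite{HMR}:
\begin{equation}\label{eq:expand}
\T=\sum_{k_1,\dots,k_L}\ \prod_{j=1}^L\lambda^j_{k_j}\prod_{j=1}^{L-1}\ip{\m x^j_{k_j}}{\m x^{j+1}_{k_{j+1}}}\ \m x^1_{k_1}\otimes\big(\m x^1_{k_1}\otimes\dots\otimes\m x^L_{k_L}\big)\otimes\m x^L_{k_L}.
\end{equation}
We set $r_0=r_{L+1}=n$. An index $j\in[L]$ is a \textbf{peak} if $r_j>\max(r_{j-1},r_{j+1})$. The ends $1$ and $L$ are never peaks.

We work either in the class of orthogonal trains or in the class of all trains. A \textbf{competitor} of a train is a train in the same class, not necessarily generic, that has ranks $r'_j\le r_j$ and generates the same tensor. Its data are written with primes. A train is \textbf{identifiable} if every competitor satisfies $\X'_j=c_j\X_j$ for some scalars $c_j$. The bound on the ranks is needed, because a term whose vector is orthogonal to all vectors of a neighbouring carriage contributes nothing to \eqref{eq:expand}.

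A property holds for a \textbf{generic} train of given ranks if it holds outside a null set of vectors and coefficients in the class. Our properties are semialgebraic, so the exceptional set lies in an algebraic subset of lower dimension.

\subsection{Subspaces Spanned by Rank-One Matrices}

The \textbf{rank-one points} of a space of matrices are its rank-one elements, taken up to scale. The next lemma is proved in Section~\ref{sec:rankone}.

\begin{lemma}\label{lem:rankone}
Let $\alpha,\beta\ge1$ and $1\le m\le\alpha\beta+1$. Let $E$ be the complex span of rank-one matrices $\m P_1,\dots,\m P_m$ of size $(\alpha+1)\times(\beta+1)$. The following hold for a non-empty Zariski-open set of such tuples.
\begin{enumerate}
\item[(a)] The space $E$ has dimension $m$ and finitely many rank-one points, any $m$ of which are linearly independent. If $m\le\alpha\beta$, the only rank-one points are the $\m P_k$.
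\item[(b)] Suppose that the integer $d\ge2$ satisfies $d>\beta$ or $m\le\alpha(\beta-\lfloor\beta/d\rfloor)$. Then all rank-one points can be computed from a basis of $E$ in time $(\alpha+\beta)^{O(d)}$.
\end{enumerate}
\end{lemma}

\section{Symmetric Orthogonal Decomposition Under the Product Ranks Condition}\label{sec:main}

In this section we decompose orthogonal trains of arbitrary length.

\begin{problem}\label{prob:main}
Let $\T$ be generated by a generic orthogonal train of length $L\ge1$. From $\T$ alone, compute the ranks and, up to scale, the carriages.
\end{problem}

\begin{definition}
The ranks satisfy the \textbf{Product Ranks Condition (PRC)} if
\begin{enumerate}
\item[(P1)] $r_j\le r_{j-1}r_{j+1}$ for all $j\in[L]$, and
\item[(P2)] no four consecutive ranks have the form $(1,r,r,1)$ with $r\ge2$.
\end{enumerate}
\end{definition}

Only a peak can violate (P1). Under the DRC there are no peaks and (P2) holds, so the DRC implies the PRC. Assuming the PRC, we solve Problem~\ref{prob:main} in five steps.
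\begin{enumerate}
\item Extract an $n\times n\times n$ subarray for each carriage and read off the ranks.
\item Find the vectors of the carriages that are not peaks and have no neighbour of rank $1$.
\item Find the vectors at the peaks.
\item Find the vectors of the carriages with a neighbour of rank $1$.
\item Find the coefficients.
\end{enumerate}
In each step we also check that every competitor has the data that we compute. Steps 1, 2, and 5 do not use orthogonality, and their proofs are valid in both classes.

\medskip
\textbf{Step 1: Extracting the windows}

Let $\m v$ be the first standard basis vector. The \textbf{window} $\T_j$ is the $3$-tensor obtained by contracting $\T$ with $\m v$ in all modes except $j-1,j,j+1$. It is a subarray of $\T$. Define symmetric matrices
\[
\m S_0=\m R_{L+1}=\m I,\qquad \m S_j=\X_j(\m S_{j-1}\m v),\qquad \m R_j=\X_j(\m R_{j+1}\m v)\qquad(j\in[L]).
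\]

\begin{lemma}\label{lem:window}
For every train, $\T_j(\m u,\m y,\m w)=\X_j(\m S_{j-1}\m u,\m y,\m R_{j+1}\m w)$. For a generic train and $j\in[L]$, each of $\m S_j$ and $\m R_j$ is a generic symmetric matrix of rank $r_j$. Moreover, $\m S_{j-1},\X_j,\m R_{j+1}$ are jointly generic, except that $\m S_0=\m R_{L+1}=\m I$.
\end{lemma}

\begin{proof}
Symmetry gives $\m S_j\m u=\X_j(\m u)\m S_{j-1}\m v$. By induction, $\m S_j\m u=\X_j(\m u)\X_{j-1}(\m v)\cdots\X_1(\m v)\m v$. Together with the analogous formula for $\m R_j$, this turns \eqref{eq:train} into the first claim.

Next, $\m S_j=\sum_k\sigma_k\m x^j_k(\m x^j_k)^\top$ with $\sigma_k=\lambda^j_k\ip{\m x^j_k}{\m S_{j-1}\m v}$. Fix the earlier carriages so that $\m S_{j-1}\m v\ne\m0$. For almost all vectors $\m x^j_k$, the $\sigma_k$ arise from the $\lambda^j_k$ by an invertible rescaling. The map from $(\m x^j_k,\sigma_k)_k$ to the manifold of symmetric matrices of rank $r_j$ is a submersion almost everywhere, so null sets have null preimages. In particular $\m S_j\m v\neq\m0$ generically, and the induction continues. The same applies to $\m R_j$. The three objects in the last claim depend on disjoint sets of carriages, so Fubini's theorem finishes the proof.
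\end{proof}

When $j$ is fixed we write $(a,r,b)=(r_{j-1},r_j,r_{j+1})$, $\X=\X_j=\sum_k\lambda_k\m y_k^{\otimes3}$, $\m S=\m S_{j-1}$, and $\m R=\m R_{j+1}$. Thus
\begin{equation}\label{eq:window}
\T_j=\sum_{k=1}^r\lambda_k\,\m S\m y_k\otimes\m y_k\otimes\m R\m y_k.
\end{equation}
Let $U=\im\m S$, $V=\operatorname{span}(\m y_1,\dots,\m y_r)$, and $W=\im\m R$. For $1<j<L$, the spaces $U$ and $W$ are spanned by the vectors of the two neighbouring carriages. A competitor gives a second expression \eqref{eq:window} with at most $r$ terms, in which $\m S'$ and $\m R'$ are symmetric of ranks at most $a$ and $b$.

At a peak we use the following coordinates. Write $\m S=\m U\boldsymbol\Sigma\m U^\top$ and $\m R=\m W\boldsymbol\Gamma\m W^\top$, where $\m U\in\RR^{n\times a}$ and $\m W\in\RR^{n\times b}$ are generic, with columns $\m u_p$ and $\m w_q$, and $\boldsymbol\Sigma,\boldsymbol\Gamma$ are generic symmetric matrices. For the nodes $\m z_k=\lambda_k\m y_k$, put
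\begin{equation}\label{eq:coords}
\m s_k=\m U^\top\m z_k\in\RR^a,\qquad\m t_k=\m W^\top\m z_k\in\RR^b.
\end{equation}
For fixed $\X$, the map $(\m U,\m W)\mapsto(\m s_k,\m t_k)_k$ is a linear surjection. Hence \emph{the $\lambda_k$, $\m s_k$, $\m t_k$, $\boldsymbol\Sigma$, and $\boldsymbol\Gamma$ are jointly generic}.

The span of the middle mode of $\T_j$ has the same dimension as the span of the $\m S\m y_k\otimes\m R\m y_k$. If $j$ is not a peak, then $\m S$ or $\m R$ is injective on $V$, and this dimension is $r$. At a peak it is the dimension of the span of the generic matrices $\m s_k\m t_k^\top$, which is $\min(r,ab)$. So under (P1) the span of the middle mode is $V$. This gives $r_j$, and it gives the vector of $\X_j$ if $r_j=1$. The vectors of the $j$th carriage of any train that generates $\T$ must span a space containing $V$. Hence such a train has $r_j'\ge r_j$, and a competitor has $V'=V$.

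\medskip
\textbf{Step 2: Carriages that are not peaks}

Suppose that $a,r,b\ge2$ and, say, $a\ge r$. Generically, the $\m S\m y_k$ are linearly independent, and the $\m R\m y_k$ are pairwise linearly independent. Lemma~\ref{lem:jennrich} applied to \eqref{eq:window} computes the $\m y_k$ up to sign and shows that every competitor has the same vectors.

\medskip
\textbf{Step 3: Peaks}

Under (P1), a peak has $2\le a,b<r\le ab$. We first remove $\m S$ and $\m R$ from the window. The symmetrization in \cite{HMR} solves for a diagonal matrix in the known basis of a neighbour. Here we solve for a full symmetric matrix, so the neighbours need not be known.

\begin{lemma}\label{lem:sym}
Let $2\le a,b<r$. Generically, the first and third modes of $\T_j$ have spans $U$ and $W$. The symmetric matrices $\m Q$ with $\im\m Q\subseteq U$ that satisfy
\begin{equation}\label{eq:sym}
\T_j(\m Q\m u,\tilde{\m u},\m w)=\T_j(\m Q\tilde{\m u},\m u,\m w)\qquad\text{for all }\m u,\tilde{\m u}\in U,\ \m w\in W
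\end{equation}
are exactly the multiples of the pseudoinverse $\m S^\dagger$. The analogous statement holds for $\m R^\dagger$.
\end{lemma}

\begin{proof}
The tensors $\m y_k\otimes\m R\m y_k$ are linearly independent, so the first mode has span $\m SV=U$. The third mode is similar. The matrix $\m S^\dagger$ solves \eqref{eq:sym} because $\X$ is symmetric.

Let $\m Q$ be any solution and put $\m A=\boldsymbol\Sigma\m U^\top\m Q\m U$, so that $\m S\m Q\m U=\m U\m A$. Then $\boldsymbol\Sigma^{-1}\m A$ is symmetric. Since $\m RW=W$, equation \eqref{eq:sym} says that $\m N_q\m A$ is symmetric for all $q\in[b]$, where
\[
\m N_q=\m U^\top\X(\m w_q)\m U=\sum_{k=1}^r\lambda_k^{-2}\,t_{kq}\,\m s_k\m s_k^\top .
\]
We claim that these linear conditions force $\m A$ to be scalar. Their coefficients are rational in the parameters, so by semicontinuity of rank it suffices to check one choice. Take $\lambda_k=1$, $t_{k1}=1$, and $t_{k2}=k$. Let $\m s_1,\dots,\m s_a$ be the standard basis, let the other $\m s_k$ vanish, and let $\boldsymbol\Sigma^{-1}$ have no zero entry. Then $\m N_1=\m I$ and $\m N_2=\operatorname{diag}(1,\dots,a)$. So $\m A$ is symmetric and commutes with $\m N_2$, and is therefore diagonal. The symmetry of $\boldsymbol\Sigma^{-1}\m A$ makes its diagonal entries equal, which proves the claim.

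Thus $\m S\m Q$ acts on $U$ as a scalar $c$. As $\m Q$ maps into $U$ and vanishes on $U^\perp$, we get $\m Q=c\,\m S^\dagger$.
\end{proof}

Applying these solutions to the outer modes of $\T_j$, we obtain, up to one common non-zero factor, the vectors
\begin{equation}\label{eq:g}
\m g_{pq}=\X(\m u_p,\m w_q)=\sum_{k=1}^r\lambda_k^{-2}s_{kp}t_{kq}\,\m z_k,\qquad p\in[a],\ q\in[b].
\end{equation}
For a competitor, $\im\m S'$ contains $U$ and has dimension at most $a$, so it equals $U$. Then $(\m S')^\dagger$ solves \eqref{eq:sym}, and $\m S'$ is a multiple of $\m S$. Likewise $\m R'$ is a multiple of $\m R$. Hence a non-zero multiple of $\X_j'$, which we call $\X'$, satisfies
\begin{equation}\label{eq:same}
\X'(\m u_p,\m w_q)=\m g_{pq}\qquad\text{for all }p,q.
\end{equation}

We now use orthogonality. By \eqref{eq:g} we have $\ip{\m g_{pq}}{\m z_k}=s_{kp}t_{kq}$. So every node solves the quadratic system
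\begin{equation}\label{eq:quad}
\ip{\m u_p}{\m z}\,\ip{\m w_q}{\m z}=\ip{\m g_{pq}}{\m z}\qquad\text{for all }p,q.
\end{equation}
The same holds for the nodes of any orthogonal carriage satisfying \eqref{eq:same}.

\begin{proposition}\label{prop:peak}
Let $2\le a,b<r\le ab$, and let $Z$ be the set of non-zero solutions $\m z\in V$ of \eqref{eq:quad}. Generically, $Z$ is finite, and the nodes of $\X$ are exactly those elements of $Z$ that are orthogonal to some element of $Z$. The only orthogonal carriage of rank at most $r$ that satisfies \eqref{eq:same} is $\X$.
\end{proposition}

\begin{proof}
Define a linear map from $\RR\oplus V$ to $(a+1)\times(b+1)$ matrices by
\[
\Phi(h,\m z)=\begin{pmatrix}h&\m z^\top\m W\\ \m U^\top\m z&\big(\ip{\m g_{pq}}{\m z}\big)_{p,q}\end{pmatrix}.
\]
A vector $\m z$ solves \eqref{eq:quad} if and only if $\Phi(1,\m z)$ has rank one. The image of $\Phi$ is spanned by
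\[
\m P_0=\Phi(1,\m0)=\binom1{\m0}\binom1{\m0}^{\!\top},\qquad
\m P_k=\Phi(1,\m z_k)=\binom1{\m s_k}\binom1{\m t_k}^{\!\top}\quad(k\in[r]).
\]
The open set in Lemma~\ref{lem:rankone} can be taken invariant under rescaling the matrices and under $GL_{a+1}\times GL_{b+1}$. This group is transitive on rank-one matrices, so the open set contains a generic tuple beginning with $\m P_0$. Hence the lemma applies with $(\alpha,\beta,m)=(a,b,r+1)$. It shows that $\Phi$ is injective and that $Z$ is finite.

For $\m z=\sum_kc_k\m z_k$ we have
\[
\Phi(1,\m z)=\Big(1-\sum_kc_k\Big)\m P_0+\sum_kc_k\m P_k.
\]
So the finite set $C\subset\RR^r\setminus\{\m0\}$ of coordinate vectors of elements of $Z$ depends only on the $\m s_k$ and $\m t_k$, and not on the $\lambda_k$. Suppose that $\m z\in Z$ is not a node. Then $\Phi(1,\m z)$ is a rank-one point different from $\m P_0,\dots,\m P_r$, because all these matrices have corner entry $1$ and $\Phi$ is injective. Any $r+1$ rank-one points are independent, so every $c_k$ is non-zero. For any $\tilde{\m z}=\sum_k\tilde c_k\m z_k\in Z$, the inner product
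\[
\ip{\m z}{\tilde{\m z}}=\sum_k\lambda_k^2\,c_k\tilde c_k
\]
is therefore a non-zero polynomial in $\lambda_1,\dots,\lambda_r$. With the $\m s_k,\m t_k$ fixed, $C$ gives finitely many such polynomials, and none vanishes at generic $\lambda_k$. Thus $\m z$ is orthogonal to no element of $Z$. Each node, on the other hand, is orthogonal to the other nodes.

Finally, let $\X'$ be orthogonal of rank at most $r$ and satisfy \eqref{eq:same}. The $\m g_{pq}$ span $V$, because the $\m s_k\m t_k^\top$ are independent. So $\X'$ has $r$ nodes and they lie in $V$. They are mutually orthogonal elements of $Z$, and hence are the nodes of $\X$.
\end{proof}

To compute $Z$, we apply Lemma~\ref{lem:rankone}(b) to the complex span of $\im\Phi$. We scale the rank-one points with non-zero corner entry so that this entry is $1$, keep the real ones other than $\m P_0$, and invert $\Phi$. Any bases of $U$ and $W$ can be used, and the unknown factor in \eqref{eq:g} does no harm. Indeed, a change of bases leaves $Z$ unchanged, replacing $\X$ by $c\X$ replaces $Z$ by $cZ$, and both operations move $\im\Phi$ by an element of $GL_{a+1}\times GL_{b+1}$.

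\begin{example}\label{ex:242}
For ranks $(2,4,2)$, the middle window is a $2\times4\times2$ tensor. Its decompositions with four orthonormal middle vectors correspond to the ways of writing the Gram matrix of its middle fibres as $\sum_{k=1}^4(\m a_k\otimes\m b_k)^{\otimes2}$. Such sums have $12$ parameters and lie in the $9$-dimensional space $\operatorname{Sym}^2\RR^2\otimes\operatorname{Sym}^2\RR^2$. So generically the window has infinitely many CP decompositions, even with an orthonormal factor. By Proposition~\ref{prop:peak}, only one comes from an orthogonal train.
\end{example}

\medskip
\textbf{Step 4: Carriages next to a carriage of rank one}

The remaining carriages have rank at least $2$ and a neighbour of rank $1$. By reversing the train if necessary, consider an index $i$ with $r_{i-1}=1$ and $r_i\ge2$. It is enough to find $\m S_i$ up to scale and to show that $\m S_i'$ is a non-zero multiple of it. Indeed, $\m S_i$ has $r_i$ distinct non-zero eigenvalues with eigenvectors $\m x^i_k$, and $\m S_i'$ is a combination of the projections onto at most $r_i$ orthonormal vectors, namely those of $\X_i'$.

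If $i=L$, then $\m S_L=\m S_L'=\T_L(\m v,\cdot,\cdot)$. Otherwise put $j=i+1$. Condition (P1) at $i$ gives $r_i\le r_j$. If $r_{j+1}=1$, then (P1) at $j$ gives $r_j=r_i$, contrary to (P2). So $2\le a\le r$ and $b\ge2$ at $j$, and the vectors $\m y_k$ of $\X_j$ were found in Step 2 or Step 3. We now use a coordinate-free form of the kernel completion of \cite{HMR}.

The slices $\T_j(\cdot,\m y_k,\cdot)=\lambda_k\m S\m y_k\otimes\m R\m y_k$ are non-zero. They give the lines $\RR\,\m S\m y_k$, which span $U$ since $a\le r$. Consider the linear conditions
\begin{equation}\label{eq:kernel}
\tilde{\m S}=\tilde{\m S}^\top,\qquad\im\tilde{\m S}\subseteq U,\qquad\tilde{\m S}\m y_k\in\RR\,\m S\m y_k\quad(k\in[r]).
\end{equation}
Write $\tilde{\m S}\m y_k=c_k\m S\m y_k$. Symmetry gives $(c_k-c_l)\,\m y_l^\top\m S\m y_k=0$, so generically all $c_k$ equal one number $c$. Then $\tilde{\m S}-c\,\m S$ vanishes on $V+U^\perp$, which is $\RR^n$ since $a\le r$. The solutions of \eqref{eq:kernel} are thus the multiples of $\m S=\m S_i$.

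A competitor has the same $\m y_k$ and the same slices, so each $\m S'\m y_k$ is a non-zero multiple of $\m S\m y_k$. Since $\m S'$ has rank at most $a$, its image is $U$. Hence it is a non-zero solution of \eqref{eq:kernel}, as required.

\medskip
\textbf{Step 5: Recovering the coefficients}

All vectors are now known. After permutations and sign changes, a competitor has the same vectors. The rank-one tensors in \eqref{eq:expand} are linearly independent and the inner products there are non-zero. So $\prod_j\lambda^j_{k_j}=\prod_j(\lambda')^j_{k_j}$ for all $k_1,\dots,k_L$. This forces $\X_j'=c_j\X_j$ with $\prod_jc_j=1$.

To compute the coefficients from the windows, choose dual vectors $\hat{\m x}^j_k$ with $\ip{\hat{\m x}^j_k}{\m x^j_l}=\delta_{kl}$. For $j\in\{0,L+1\}$, set $\m x^j_1=\hat{\m x}^j_1=\m v$. Then $\m S_{j-1}\hat{\m x}^{j-1}_1$ is a non-zero multiple of $\m x^{j-1}_1$, and similarly on the right. Therefore
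\begin{equation}\label{eq:coef}
\T_j(\hat{\m x}^{j-1}_1,\hat{\m x}^j_k,\hat{\m x}^{j+1}_1)=\kappa_j\,\lambda^j_k\,\ip{\m x^{j-1}_1}{\m x^j_k}\ip{\m x^j_k}{\m x^{j+1}_1},
\end{equation}
where $\kappa_j\ne0$ does not depend on $k$. This gives each carriage up to scale. The entry $\T(\m v,\dots,\m v)=\m v^\top\m S_L\m v\neq0$ fixes the product of the scales.

The five steps are collected in Algorithm~\ref{alg:main}, and they give our main result.

\begin{theorem}\label{thm:main}
Let $L\ge1$, and let $\T$ be generated by a generic orthogonal train on $\RR^n$ whose ranks satisfy the Product Ranks Condition. Then the train is identifiable, and every train generating $\T$ has ranks $r_j'\ge r_j$. Algorithm~\ref{alg:main} recovers the ranks, and the carriages up to scale, from at most $Ln^3$ entries of $\T$.

The running time is $Ln^{O(d)}$, where $d=1$ if there are no peaks. Otherwise one may take either of the following values:
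\begin{enumerate}
\item[(i)] $d=1+\max\{\min(r_{j-1},r_{j+1}):j\text{ is a peak}\}$;
\item[(ii)] $d=1+\lfloor1/\varepsilon\rfloor$, if $0<\varepsilon<1$ and $r_j\le(1-\varepsilon)r_{j-1}r_{j+1}$ at every peak.
\end{enumerate}
\end{theorem}

\begin{proof}
Only the running time remains to be checked. Apart from the use of Lemma~\ref{lem:rankone}(b), each carriage costs $n^{O(1)}$. At a peak, transpose so that $b\le a$. Every $d>b$ is admissible in the lemma, which gives (i). In case (ii),
\[
a(b-\lfloor b/d\rfloor)\ge(1-1/d)\,ab>(1-\varepsilon)\,ab\ge r,
\]
so the integer on the left is at least $m=r+1$.
\end{proof}

\begin{algorithm}[ht]
\caption{Decomposition of an Orthogonal Train Under the PRC}\label{alg:main}
\textbf{Input:} Access to the entries of $\T$

\textbf{Output:} The ranks, vectors, and coefficients of an orthogonal train generating $\T$
\begin{algorithmic}[1]
\State Read the windows $\T_1,\dots,\T_L$
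\State $r_j\gets$ dimension of the span of the middle mode of $\T_j$; if $r_j=1$, record a unit vector in this span
\For{each $j\in[L]$ with $r_{j-1},r_j,r_{j+1}\ge2$}
\If{$j$ is not a peak}
\State Find the vectors of $\X_j$ by Lemma~\ref{lem:jennrich}
\Else
\State Solve \eqref{eq:sym} and its analogue for $\m R^\dagger$, and form the $\m g_{pq}$
\State Compute $Z$ by Lemma~\ref{lem:rankone}(b), transposing so that $b\le a$ and using the least admissible $d$
\State Keep the elements of $Z$ that are orthogonal to another element, and normalize them
\EndIf
\EndFor
\State For each remaining index $i$, find $\m S_i$ or $\m R_i$ as in Step 4 and take its eigenvectors with non-zero eigenvalues
\State Find the coefficients from \eqref{eq:coef}, and rescale $\X_1$ to match $\T(\m v,\dots,\m v)$
\end{algorithmic}
\end{algorithm}

\section{Orthogonal Tensor Trains Beyond the Product Ranks Condition}\label{sec:beyond}

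We next examine what happens when the PRC fails.

\begin{problem}
For which $n$ and $r_1,\dots,r_L$ is a generic orthogonal train identifiable?
\end{problem}

By \eqref{eq:train}, an interior carriage enters $\T$ only through the vectors $\m g_{pq}=\X(\m u_p,\m w_q)$. The answer depends on whether the $ab+a+b$ vectors $\m g_{pq},\m u_p,\m w_q$ are enough to span $\RR^n$. We denote their span by $N$.

\subsection{Obstructions}

\begin{theorem}\label{thm:neg}
A generic orthogonal train is not identifiable in any of the following cases:
\begin{enumerate}
\item[(a)] some peak has $r>ab$ and $n>ab+a+b$;
\item[(b)] some peak has $\min(a,b)=1$;
\item[(c)] condition (P2) fails.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $G\subseteq V$ be the span of the $\m g_{pq}$. Then $N\cap V=G+((U+W)\cap V)$, and $U+W$ is a generic subspace of dimension $a+b$. Hence
\[
\dim(N\cap V)\le ab+\max(0,\,a+b+r-n)<r.
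\]
So there is a unit vector $\boldsymbol\nu$ that is orthogonal to $N$ but not to $V$. Let $\m H=\m I-2\boldsymbol\nu\boldsymbol\nu^\top$, and let $\X'$ be the orthogonal carriage with nodes $\m H\m z_k$. Since $\m H$ fixes $N$ pointwise,
\[
\X'(\m u_p,\m w_q)=\m H\,\X(\m H\m u_p,\m H\m w_q)=\m g_{pq}.
\]
Replacing $\X$ by $\X'$ therefore gives a competitor. If $\X'=c\X$, then $c=1$ because $G\ne0$, and $\m H$ permutes the nodes. Their lengths are distinct, so $\m H$ fixes each of them. This contradicts the choice of $\boldsymbol\nu$.

For the other two cases we use the following observation. Let $\m x$ be the vector of a rank-one neighbour of $\X$, and put $\m M=\X(\m x)$. This matrix has $r$ distinct non-zero eigenvalues, and their eigenvectors are not orthogonal to $\m x$. By continuity, the same is true of any symmetric $\m M'$ of rank $r$ close to $\m M$. If $\m M'=\sum_k\mu_k\m y_k'(\m y_k')^\top$ is its eigendecomposition, then $\m M'=\X'(\m x)$ for the orthogonal carriage
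\[
\X'=\sum_{k=1}^r\frac{\mu_k}{\ip{\m x}{\m y_k'}}\,(\m y'_k)^{\otimes3}.
\]

(b) Say $a=1$. Then $\T$ depends on $\X$ only through the restriction of $\m M$ to $W$. As $r>b$, there is a non-zero $\boldsymbol\eta\in V\cap W^\perp$. For small $\delta\ne0$, the matrix $\m M'=\m M+\delta\boldsymbol\eta\boldsymbol\eta^\top$ has rank $r$ and the same restriction to $W$. It is not a multiple of $\m M$, since $r\ge2$.

(c) Let $(r_{j-1},r_j,r_{j+1},r_{j+2})=(1,r,r,1)$. Put $\m M=\X_j(\m x^{j-1}_1)$ and $\m K=\X_{j+1}(\m x^{j+2}_1)$. By \eqref{eq:train}, these two carriages enter $\T$ only through the product $\m M\m K$. For small $\delta\ne0$, set
\[
\m M'=\m M(\m I+\delta\m K\m M),\qquad\m K'=(\m I+\delta\m K\m M)^{-1}\m K=\m K(\m I+\delta\m M\m K)^{-1}.
\]
Both matrices are symmetric of rank $r$, and $\m M'\m K'=\m M\m K$. By the observation, they come from a competitor. We have $\m y_1^\top\m M\m y_2=0$, whereas $\m y_1^\top\m M'\m y_2$ is a non-zero multiple of $\m y_1^\top\m K\m y_2$, which is generically non-zero. So $\m M'$ is not a multiple of $\m M$.
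\end{proof}

\subsection{Small Ambient Dimension}

When $n\le ab+a+b$, there is generically no room for the reflection used above. We show that the carriage can then be identified even though $r>ab$. We use the following result of Taveira Blomenhofer and Casarotti \cite[Theorem 4.8]{BC}, whose identifiability part rests on Massarenti and Mella \cite[Theorem 1.5]{MM}. We state it for bidegree $(2,2)$.

\begin{lemma}[\cite{BC,MM}]\label{lem:SV}
Suppose that
\[
r+a+b\le\frac1{a+b-1}\binom{a+1}2\binom{b+1}2 .
\]
Then a generic sum of $r$ tensors of the form $\m s^{\otimes2}\otimes\m t^{\otimes2}$, with $\m s\in\CC^a$ and $\m t\in\CC^b$, has only one expression, up to order, as a sum of at most $r$ such tensors.
\end{lemma}

\begin{proposition}\label{prop:tight}
Let $a,b\ge9$ and $ab<r\le n\le ab+a+b$. Generically, $\X$ is the only orthogonal carriage of rank at most $r$ that satisfies \eqref{eq:same}.
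\end{proposition}

\begin{proof}
We first show that $N=\RR^n$. Extend the nodes to an orthogonal basis $\m z_1,\dots,\m z_n$ and define $\m s_k,\m t_k$ by \eqref{eq:coords} for all $k\in[n]$. These vectors are again jointly generic. The inner products of $\m z_k$ with the $\m u_p,\m w_q,\m g_{pq}$ form the row $(\m s_k,\m t_k,\m s_k\otimes\m t_k)$ if $k\le r$, and the row $(\m s_k,\m t_k,\m0)$ if $k>r$. The latter $n-r<a+b$ rows are independent. The vectors $(\m s,\m t,\m s\otimes\m t)$ span $\RR^{a+b+ab}$, so a generic one avoids any given proper subspace. Adding the first $r$ rows one at a time, we reach rank $n$. Hence $N=\RR^n$.

Put $\omega_k=\lambda_k^{-2}$. By \eqref{eq:g} and orthogonality, the inner products $\ip{\m g_{pq}}{\m g_{p'q'}}$, $\ip{\m g_{pq}}{\m u_{p'}}$, and $\ip{\m g_{pq}}{\m w_{q'}}$ are the entries of the three tensors
\begin{equation}\label{eq:moments}
\sum_{k=1}^r\omega_k\,\m s_k^{\otimes2}\otimes\m t_k^{\otimes2},\qquad
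\sum_{k=1}^r\omega_k\,\m s_k^{\otimes2}\otimes\m t_k,\qquad
\sum_{k=1}^r\omega_k\,\m s_k\otimes\m t_k^{\otimes2}.
\end{equation}
Let $\X'$ be orthogonal of rank at most $r$ and satisfy \eqref{eq:same}. With $\m s_k'=\m U^\top\m z_k'$, $\m t_k'=\m W^\top\m z_k'$, and $\omega_k'=\|\m z_k'\|^{-2}$, it produces the same three tensors.

The ratio $(a+1)(b+1)/(a+b-1)$ increases in each variable for $a,b\ge9$. Therefore
\[
r+a+b\le ab+2(a+b)\le\frac{13}9\,ab<\frac{25}{17}\,ab\le\frac{ab\,(a+1)(b+1)}{4(a+b-1)},
\]
and Lemma~\ref{lem:SV} applies to the first tensor in \eqref{eq:moments}. So $\X'$ has rank $r$, and after reordering
\[
\m s_k'=\phi_k\m s_k,\qquad\m t_k'=\psi_k\m t_k,\qquad\omega_k'\phi_k^2\psi_k^2=\omega_k
\]
for some scalars $\phi_k,\psi_k$. The generic tensors $\m s_k^{\otimes2}\otimes\m t_k$ are linearly independent, as $r\le b\binom{a+1}2$. The second tensor in \eqref{eq:moments} thus gives $\omega_k'\phi_k^2\psi_k=\omega_k$, and so $\psi_k=1$. In the same way the third gives $\phi_k=1$.

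It follows that $\m z_k'-\m z_k$ is orthogonal to all $\m u_p$ and $\m w_q$. Both nodes satisfy \eqref{eq:quad}, so their difference is also orthogonal to all $\m g_{pq}$. Since $N=\RR^n$, we conclude that $\m z_k'=\m z_k$.
\end{proof}

\begin{theorem}\label{thm:tight}
Suppose that (P2) holds and that every peak with $r>ab$ satisfies $a,b\ge9$ and $n\le ab+a+b$. Then a generic orthogonal train is identifiable.
\end{theorem}

\begin{proof}
We repeat the comparison with a competitor in Section~\ref{sec:main}. Lemma~\ref{lem:sym} and equation \eqref{eq:same} do not require $r\le ab$. So at a peak with $r>ab$, Proposition~\ref{prop:tight} can replace Proposition~\ref{prop:peak}. Step 4 uses (P1) only at indices with a neighbour of rank $1$, where it still holds. The arguments for the other carriages and for the coefficients are unchanged.
\end{proof}

Combining the three theorems, we obtain exact criteria.

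\begin{corollary}\label{cor:iff}
Consider a generic orthogonal train on $\RR^n$ with ranks $r_1,\dots,r_L$.
\begin{enumerate}
\item[(a)] If $n\ge\frac32\max_jr_j+1$, the train is identifiable if and only if the PRC holds.
\item[(b)] If all ranks are at least $9$, the train is identifiable if and only if, for every $1<j<L$,
\[
r_j\le r_{j-1}r_{j+1}\qquad\text{or}\qquad n<(r_{j-1}+1)(r_{j+1}+1).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Sufficiency is Theorem~\ref{thm:main}. For necessity, by Theorem~\ref{thm:neg}(b,c) it remains to consider a peak with $r>ab$ and $a,b\ge2$. From $(a-2)(b-2)\ge0$ we get $ab+a+b\le\frac32ab+2\le\frac32r+\frac12<n$, so Theorem~\ref{thm:neg}(a) applies.

(b) Condition (P2) is automatic. Apply Theorem~\ref{thm:tight} and Theorem~\ref{thm:neg}(a).
\end{proof}

\begin{example}\label{ex:282}
Some lower bound on the ranks is needed in part (b). For ranks $(2,8,2)$ and $n=8$, we have $n=ab+a+b$. The middle carriage has $\binom82+8=36$ parameters, while the four vectors $\m g_{pq}$ have only $32$ entries. So a generic train with these ranks is not identifiable.
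\end{example}

\section{Symmetric Non-Orthogonal Decomposition of Arbitrary Length}\label{sec:nonorth}

We now work in the class of all trains, so the vectors of a carriage are only linearly independent.

\begin{problem}
Let $\T$ be generated by a generic train with ranks $2\le r_j\le n$. From $\T$ alone, compute the ranks and, up to scale, the carriages.
\end{problem}

Steps 1, 2, and 5 apply as they stand, and Step 4 is not needed. We replace Step 3 by the standard argument for CP decompositions with one factor of full column rank \cite{DL}.

Suppose that a peak has $r\le(a-1)(b-1)$. By \eqref{eq:window}, the slices $\T_j(\cdot,\m y,\cdot)$ span the same space $E\subseteq U\otimes W$ as the matrices $\m S\m y_k\otimes\m R\m y_k$. Up to scale and a change of bases, these are the generic matrices $\m s_k\m t_k^\top$. Lemma~\ref{lem:rankone}, with $(\alpha,\beta,m)=(a-1,b-1,r)$, shows that they are the only rank-one points of $E$ and computes them. They are independent, so \eqref{eq:window} is then a linear system that determines each $\m y_k$ up to scale. For a competitor, the at most $r$ matrices $\m S'\m y_k'\otimes\m R'\m y_k'$ span a space containing $E$. They therefore form a basis of $E$ consisting of rank-one points, and the competitor has the same vectors.

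\begin{theorem}\label{thm:nonorth}
Consider a generic train of any length with ranks $2\le r_j\le n$.
\begin{enumerate}
\item[(a)] If $r\le(a-1)(b-1)$ at every peak, the train is identifiable among all trains and can be recovered from at most $Ln^3$ entries of $\T$. The running time is $Ln^{O(1)}$ if there are no peaks. It is $Ln^{O(1/\varepsilon)}$ if $0<\varepsilon<1$ and $r\le(1-\varepsilon)(a-1)(b-1)$ at every peak.
\item[(b)] If $r>ab$ at some peak, the train is not identifiable.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from the discussion above, with the running time bounded as in Theorem~\ref{thm:main}. For (b), write $\X=\sum_k\m f_k^{\otimes3}$. The tuple $(\m f_k)_k$ ranges over an open subset of $\RR^{nr}$ and is determined by $\X$ up to order. The polynomial map $(\m f_k)_k\mapsto(\m g_{pq})_{p,q}$ takes values in a space of dimension $nab<nr$. Near a generic point it has constant rank, so its fibre there has positive dimension. A nearby point of this fibre gives a carriage $\X'\neq\X$ with the same $\m g_{pq}$. These vectors are not all zero, so $\X'$ is not a multiple of $\X$.
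\end{proof}

\section{Rank-One Matrices in a Subspace}\label{sec:rankone}

In this section we prove Lemma~\ref{lem:rankone}. It is an auxiliary tool, for which we claim no novelty. Part (a) is classical. The algorithm in part (b) is of the linearization type developed in \cite{DL,DDalg,TV,JLV,DWW}, and is closest to the method of Telen and Vannieuwenhoven \cite{TV}. We include a proof of the degree bound in the form that we use.

\subsection{The Rank-One Points}

The Segre variety $\PP^\alpha\times\PP^\beta$ of rank-one matrices is irreducible, spans its ambient space, and has codimension $\alpha\beta$. By Bertini's theorem and the General Position Theorem \cite[Chapter III, \S1]{ACGH}, a general projective subspace of dimension $\alpha\beta$ meets it in a reduced finite set that spans the subspace, and any $\alpha\beta+1$ points of this set are independent. So the map that sends $\alpha\beta+1$ independent rank-one points to their span is dominant onto the Grassmannian. This proves (a) for $m=\alpha\beta+1$.

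If $m\le\alpha\beta$, extend the tuple by generic points to one of length $\alpha\beta+1$. An additional rank-one point of $E$ would give $m+1$ dependent points in the larger section, which is impossible. This proves (a). In both cases the intersection of $\PP(E)$ with the Segre variety is a subscheme of a reduced finite scheme, and hence is reduced.

\subsection{The Degree Bound}

Let $E^{(d)}\subseteq\operatorname{Sym}^d(\CC^{\alpha+1})\otimes\CC^{\beta+1}$ consist of the tensors all of whose contractions in $d-1$ of the symmetric modes lie in $E$. It is computed from $E$ by a linear system of size $(\alpha+\beta)^{O(d)}$.

\begin{lemma}\label{lem:prolong}
For generic $E$ and $d$ as in Lemma~\ref{lem:rankone}(b), the tensors $\m a^{\otimes d}\otimes\m b$, where $\m a\otimes\m b$ runs over the rank-one points of $E$, form a basis of $E^{(d)}$.
\end{lemma}

\begin{proof}
\emph{The case $d>\beta$.} Let $B=\CC[\xi_0,\dots,\xi_\alpha]$, with irrelevant ideal $\mathfrak m$. A basis of the $f$-dimensional space of bilinear forms that annihilate $E$ gives a map $B(-1)^f\to B^{\beta+1}$. Let $M$ be its cokernel. Then $E^{(d)}$ is the dual of $M_d$.

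The intersection of $\PP(E)$ with the Segre variety is the projectivization of the sheaf $\widetilde M$ on $\PP^\alpha$. It is finite, so the fibres of $\widetilde M$ have dimension at most one, and $\widetilde M$ is locally cyclic by Nakayama's lemma. It is also reduced, so $\widetilde M$ is a sum of skyscraper sheaves of length one, one for each rank-one point. The natural map $M_d\to H^0(\widetilde M(d))$ is evaluation at these points, that is, pairing with the tensors $\m a^{\otimes d}\otimes\m b$. Its kernel and cokernel are $H^0_{\mathfrak m}(M)_d$ and $H^1_{\mathfrak m}(M)_d$. We show that both vanish, by an argument that goes back to Gruson, Lazarsfeld, and Peskine \cite{GLP}.

Since $\widetilde M$ has finite support, $f\ge\beta+1$. The Buchsbaum--Rim complex $F_\bullet$ of the presentation \cite[Section A2.6]{Eis} has $F_0=B^{\beta+1}$ and $F_1=B(-1)^f$, and for $i\ge2$ the module $F_i$ is free with generators in degree $\beta+i$. Its homology modules $H_i$ are annihilated by the maximal minors of the presentation. They therefore have Krull dimension at most one, and $H^q_{\mathfrak m}(H_i)=0$ for $q\ge2$. Let $I_i$ and $C_i$ be the image and cokernel of $F_{i+1}\to F_i$, so that $C_0=M$. The sequences
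\[
0\to I_i\to F_i\to C_i\to0,\qquad0\to H_{i+1}\to C_{i+1}\to I_i\to0
\]
show, for every $q\ge0$, that $H^q_{\mathfrak m}(C_i)_d=0$ whenever $H^q_{\mathfrak m}(F_i)_d=0$ and $H^{q+1}_{\mathfrak m}(C_{i+1})_d=0$. Local cohomology vanishes above index $\alpha+1$. By induction, it is thus enough to check that $H^{p+i}_{\mathfrak m}(F_i)_d=0$ for $p\in\{0,1\}$ and all $i\ge0$. Each $F_i$ is free with generators in degrees at most $\beta+i$. So this group can be non-zero only if $p+i=\alpha+1$ and $d\le(\beta+i)-(\alpha+1)=\beta-p$. This is excluded by $d>\beta$.

\emph{The case $m\le\alpha(\beta-\lfloor\beta/d\rfloor)$.} Here the rank-one points are the $\m P_k=\m a_k\otimes\m b_k$. The tensors $\m a_k^{\otimes d}\otimes\m b_k$ lie in $E^{(d)}$. They are independent, because contracting $d-1$ times with a generic vector sends them to non-zero multiples of the $\m P_k$. It remains to prove $\dim E^{(d)}\le m$. This dimension is upper semicontinuous on the irreducible variety of independent $m$-tuples of rank-one matrices, so one example suffices.

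Split $\CC^{\beta+1}$ into $\lfloor\beta/d\rfloor+1=\lceil(\beta+1)/d\rceil$ coordinate blocks of sizes $\beta_i+1$, with $0\le\beta_i<d$. Then $\sum_i\beta_i=\beta-\lfloor\beta/d\rfloor$, so we can write $m=\sum_im_i$ with $0\le m_i\le\alpha\beta_i$. Let $E_i$ be spanned by $m_i$ generic rank-one matrices supported on the $i$th block of columns, and take $E=\bigoplus_iE_i$. Contraction in the symmetric modes respects the blocks, so $E^{(d)}=\bigoplus_iE_i^{(d)}$. If $m_i=0$, then $E_i^{(d)}=0$. Otherwise $1\le\beta_i<d$, and the first case together with Lemma~\ref{lem:rankone}(a) gives $\dim E_i^{(d)}=m_i$. Hence $\dim E^{(d)}=m$.
\end{proof}

\subsection{The Algorithm}

If $d$ is admissible in Lemma~\ref{lem:rankone}(b), so is $d+1$. Compute $E^{(d)}$ and $E^{(d+1)}$, and choose random vectors $\boldsymbol\xi,\boldsymbol\eta$. Let $\partial_{\boldsymbol\xi},\partial_{\boldsymbol\eta}\colon E^{(d+1)}\to E^{(d)}$ be the contractions with them in one symmetric mode. In the bases of Lemma~\ref{lem:prolong}, these maps are diagonal with entries $\boldsymbol\xi^\top\m a$ and $\boldsymbol\eta^\top\m a$. Distinct rank-one points have non-proportional vectors $\m a$, since otherwise they would span a line of rank-one points. So $\partial_{\boldsymbol\xi}^{-1}\partial_{\boldsymbol\eta}$ has simple eigenvalues, and its eigenvectors are the tensors $\m a^{\otimes(d+1)}\otimes\m b$. Contracting each of them $d$ times with $\boldsymbol\xi$ gives the rank-one points. This completes the proof of Lemma~\ref{lem:rankone}.

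\section{Conclusion and Future Work}\label{sec:concl}

We replaced the Decreasing Ranks Condition of \cite{HMR} by the Product Ranks Condition (Section~\ref{sec:main}). We characterized the generically identifiable orthogonal trains when $n\ge\frac32\max_jr_j+1$, and for every $n$ when all ranks are at least $9$ (Section~\ref{sec:beyond}). We also decomposed non-orthogonal trains of any length (Section~\ref{sec:nonorth}). All of these results concern exact data, and we make no claim about stability under noise.

For orthogonal trains, our theorems leave only one kind of peak undecided. Example~\ref{ex:282} shows that it can behave differently from the peaks in Theorem~\ref{thm:tight}.

\begin{problem}
Which peaks with $2\le\min(a,b)\le8$ and $ab<r\le n\le ab+a+b$ are generically identifiable?
\end{problem}

At the threshold $r=ab$, our bound on the running time is exponential in $\min(a,b)$. Above the threshold, Theorem~\ref{thm:tight} proves uniqueness only.

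\begin{problem}
Can every generically identifiable orthogonal train be decomposed in time polynomial in $n$ and $L$?
\end{problem}

Lastly, the two bounds in Theorem~\ref{thm:nonorth} differ by $a+b-1$.

\begin{problem}
What is the exact threshold for a peak of a non-orthogonal train?
\end{problem}

\begin{thebibliography}{99}

\bibitem{AGHKT} A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade, and M.~Telgarsky, ``Tensor decompositions for learning latent variable models,'' {\em J. Mach. Learn. Res.}, vol.~15, 2014.

\bibitem{Kolda} T.~G. Kolda, ``Symmetric orthogonal tensor decomposition is trivial,'' arXiv:1503.01375, 2015.

\bibitem{HMR} K.~Halaseh, T.~Muller, and E.~Robeva, ``Orthogonal decomposition of tensor trains,'' arXiv:2010.04202, 2020.

\bibitem{SR} P.~Semnani and E.~Robeva, ``The set of orthogonal tensor trains,'' arXiv:2110.15479, 2021.

\bibitem{ZBAF} Y.~Zniyed, R.~Boyer, A.~L.~F. de~Almeida, and G.~Favier, ``High-order tensor estimation via trains of coupled third-order CP and Tucker decompositions,'' {\em Linear Algebra Appl.}, vol.~588, pp.~304--337, 2020.

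\bibitem{CO} L.~Chiantini and G.~Ottaviani, ``On generic identifiability of 3-tensors of small rank,'' {\em SIAM J. Matrix Anal. Appl.}, vol.~33, 2012.

\bibitem{DDgeneric} I.~Domanov and L.~De~Lathauwer, ``Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL,'' {\em SIAM J. Matrix Anal. Appl.}, vol.~36, 2015.

\bibitem{SDCID} M.~S{\o}rensen, L.~De~Lathauwer, P.~Comon, S.~Icart, and L.~Deneire, ``Canonical polyadic decomposition with a columnwise orthonormal factor matrix,'' {\em SIAM J. Matrix Anal. Appl.}, vol.~33, 2012.

\bibitem{LRA} S.~E. Leurgans, R.~T. Ross, and R.~B. Abel, ``A decomposition for three-way arrays,'' {\em SIAM J. Matrix Anal. Appl.}, vol.~14, 1993.

\bibitem{BC} A.~Taveira Blomenhofer and A.~Casarotti, ``Nondefectivity of invariant secant varieties,'' arXiv:2312.12335, 2023.

\bibitem{MM} A.~Massarenti and M.~Mella, ``Bronowski's conjecture and the identifiability of projective varieties,'' {\em Duke Math. J.}, vol.~173, 2024; arXiv:2210.13524.

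\bibitem{DL} L.~De~Lathauwer, ``A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization,'' {\em SIAM J. Matrix Anal. Appl.}, vol.~28, 2006.

\bibitem{DDalg} I.~Domanov and L.~De~Lathauwer, ``Canonical polyadic decomposition of third-order tensors: relaxed uniqueness conditions and algebraic algorithm,'' {\em Linear Algebra Appl.}, vol.~513, 2017.

\bibitem{TV} S.~Telen and N.~Vannieuwenhoven, ``A normal form algorithm for tensor rank decomposition,'' {\em ACM Trans. Math. Software}, vol.~48, 2022.

\bibitem{JLV} N.~Johnston, B.~Lovitz, and A.~Vijayaraghavan, ``Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond,'' in {\em Proc. FOCS}, 2023.

\bibitem{DWW} J.~Dastidar, T.~Weicht, and A.~S. Wein, ``Improving the threshold for finding rank-1 matrices in a subspace,'' arXiv:2504.17947, 2025.

\bibitem{ACGH} E.~Arbarello, M.~Cornalba, P.~A. Griffiths, and J.~Harris, {\em Geometry of Algebraic Curves, Volume I}. Springer, 1985.

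\bibitem{GLP} L.~Gruson, R.~Lazarsfeld, and C.~Peskine, ``On a theorem of Castelnuovo, and the equations defining space curves,'' {\em Invent. Math.}, vol.~72, 1983.

\bibitem{Eis} D.~Eisenbud, {\em Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

\end{thebibliography}

\end{document}
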